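# How many channels does it take to renormalize a Gaussian field exactly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Tegmark and Rolnick trace part of the success of deep learning to Hamiltonians that are local and stay nearly local under coarse-graining. We ask what it costs to remove the word "nearly". We study translation-invariant, finite-range, non-critical quadratic Hamiltonians, coarse-grained by a noisy convolution with stride $b$ and $c$ output channels. We call the step exact if the coarse Hamiltonian and the Bayesian reconstruction of the input both have finite range. For the massive nearest-neighbor field in the plane, we prove that the minimum is $c=2$ for every $b\ge2$, whereas the standard exact construction uses $2b-1$ channels. In three or more dimensions, this field needs at least $b$ channels. These lower bounds extend to every nonlinear local rule whose output has a local quadratic Hamiltonian and correlations of unbounded range. For any scalar planar Hamiltonian in our class, we determine the minimum to within 2, and show that it is bounded in $b$ precisely when the Hamiltonian has no one-dimensional factor. Our construction depends on the Hamiltonian and gives no upper bound on the range.

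## I. Introduction

Lin, Tegmark and Rolnick [1] give two physical reasons why small neural networks can describe natural data. The first is that Hamiltonians $H=-\ln p$ tend to be local, symmetric and of low polynomial order. The second is that data tend to be generated by a hierarchy of simple steps, which a deep network can undo one by one. Renormalization connects the two, since it builds a hierarchy of ever coarser fields whose Hamiltonians are supposed to stay simple.

It is natural to ask whether the two properties are strictly compatible. The block spins discussed in [1] are only approximately restricted to nearest-neighbor couplings, and their Gaussian model of images is renormalized in a continuum approximation. But a convolutional network has far more freedom than a block average. It can use overlapping windows, nonlinearities, noise and several output channels.

### A. The price of staying local

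This paper is about the following question: *how many numbers must be kept per block if the coarse-grained field is to have an exactly local Hamiltonian and to account for all long-range correlations?*

For a nearest-neighbor Hamiltonian, it is enough to keep the boundary of each block. For $b\times b$ blocks this takes $2b-1$ numbers, and one might expect such an area law to be unavoidable. We will see that the answer is instead governed by aliasing between waves of *complex* momentum. For the massive free field in $D$ dimensions and any $b\ge 2$:

- **$D=1$:** one channel is enough, as is well known.
- **$D=2$:** two channels are necessary and sufficient. One of them can be arbitrarily close to the ordinary block average.
- **$D\ge3$:** at least $b^{\lfloor (D-1)/2\rfloor}$ channels are necessary.

Section II turns exactness into a condition on one determinant. Section III discusses earlier work, states the lower and upper bounds, and builds an exactly local generative hierarchy. Section IV lists what remains open, and the Appendix contains the two longer proofs.

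## II. Locality and aliasing

### A. Hamiltonians as polynomials

A field with $c$ channels is a function $\psi:\mathbb Z^D\to\mathbb R^c$. If the monomial $Z^u$ denotes translation by $u$, then finite convolutions are matrices over
$$\mathcal A=\mathbb R[Z_1^{\pm1},\dots,Z_D^{\pm1}].$$
We call such matrices *polynomial*, and evaluate them at points of $(\mathbb C\setminus0)^D$.

Write $\mathbf X^*(Z)=\mathbf X(Z^{-1})^t$, and call $\mathbf X$ Hermitian if $\mathbf X^*=\mathbf X$. On the torus $\mathbb T=\{|Z_1|=\dots=|Z_D|=1\}$ of real momenta, $*$ is the conjugate transpose. The units of $\mathcal A$ are the nonzero multiples of monomials, so a Hermitian unit is a constant.

By a *local Hamiltonian* we will always mean
$$H(\psi)=\tfrac12\sum_r\psi(r)\cdot(\mathbf Q\psi)(r),$$
where $\mathbf Q$ is a Hermitian polynomial matrix that is positive definite on $\mathbb T$. Strict positivity excludes critical fields. The *range* is the largest $|u|_\infty$ for which $Z^u$ occurs in $\mathbf Q$. The corresponding field is the centered stationary Gaussian field with power spectrum $\mathbf Q^{-1}$.

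Our input $\phi$ has one channel, and we denote its polynomial by $P(z)$, assumed nonconstant. Put $\ell(z)=\sum_j(z_j+z_j^{-1})$, so that the lattice Laplacian is $\ell-2D$. When the image model of [1] is placed on a pixel lattice and truncated to finitely many terms, it becomes
$$P=y_0+y_1(2D-\ell)+y_2(2D-\ell)^2+\cdots. \tag{1}$$
Its simplest case is the *free field*
$$P=m^2+2D-\ell,\qquad m>0. \tag{2}$$

Now group the sites into blocks of side $b\ge2$. This makes $\phi$ a field with $n=b^D$ channels on the lattice of blocks, with an $n\times n$ polynomial matrix $\mathbf P(Z)$.

The fields that are multiplied by $Z_j$ under translation by one block in direction $j$ are spanned by the $n$ plane waves $z^r$ with $z_j^b=Z_j$. Hence $\mathbf P(Z)$ is diagonalizable with eigenvalues $P(z)$, and
$$\Delta(Z)\equiv\det\mathbf P(Z)=\prod_{z^b=Z}P(z). \tag{3}$$
We call the polynomials $P(\zeta_1z_1,\dots,\zeta_Dz_D)$ with $\zeta_j^b=1$ the *aliases* of $P$. The *aliasing number* is
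$$\mu_b\equiv\max_Z\#\{z:\ z^b=Z,\ P(z)=0\}=\max_Z\operatorname{corank}\mathbf P(Z). \tag{4}$$
It counts how many growing or decaying plane-wave solutions of $P\phi=0$ can look identical on the coarse lattice.

| Physics and machine learning | Algebra |
|---|---|
| Convolutional layer | Polynomial matrix |
| Local Hamiltonian | Polynomial inverse power spectrum |
| Finite-range correlations | Polynomial power spectrum |
| Aliased complex waves | Kernel of $\mathbf P(Z)$ |
| Adding a channel | Adding a row and a column |

*Table I: The translations used in this paper.*

### B. What is an exact renormalization step?

A *coarse-graining* with $c$ channels is a rule
$$\psi(r)=F\big(\phi|_{br+\Lambda},\,\eta(r)\big)\in\mathbb R^c \tag{5}$$
with finite variance. Here $\Lambda$ is any finite window and $F$ is any measurable function. The noise $\eta$ is stationary and independent of $\phi$, and its values on sets farther apart than some fixed distance are independent. This covers convolutional networks of any depth with total stride $b$, provided their output has finite variance.

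We call the rule *linear* if $\psi=\mathbf W^*\phi+\eta$, where $\mathbf W$ is an $n\times c$ polynomial matrix and $\eta$ is centered Gaussian with polynomial power spectrum $\mathbf N\ge0$. The output then has power spectrum
$$\mathbf S=\mathbf W^*\mathbf P^{-1}\mathbf W+\mathbf N. \tag{6}$$
If $\mathbf S>0$ on $\mathbb T$, Gaussian conditioning gives $\phi=\mathbf V\psi+\eta'$. Here $\eta'$ is independent of $\psi$ and has power spectrum $\mathbf R$, where
$$\mathbf V=\mathbf P^{-1}\mathbf W\mathbf S^{-1},\qquad \mathbf R=\mathbf P^{-1}-\mathbf V\mathbf S\mathbf V^*.$$

We call a linear coarse-graining **exact** if $\mathbf S>0$ on $\mathbb T$ and $\mathbf S^{-1}$, $\mathbf V$ and $\mathbf R$ are all polynomial. In words, $\psi$ has a local Hamiltonian, the best reconstruction of $\phi$ is a finite convolution, and distant parts of $\phi$ are independent given $\psi$. The last requirement rules out the useless solution of outputting pure noise.

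### C. Exactness as a determinant

Consider the Hermitian polynomial matrix
$$\mathbf B=\begin{pmatrix}\mathbf P&\mathbf W\\ \mathbf W^*&-\mathbf N\end{pmatrix},\qquad \beta\equiv(-1)^c\det\mathbf B=\Delta\det\mathbf S. \tag{7}$$

**Theorem 1:** *A linear coarse-graining is exact if and only if the polynomial $\beta$ is a nonzero constant. In that case $c\ge\mu_b$.*

To prove this, note that block inversion gives
$$\mathbf B^{-1}=\begin{pmatrix}\mathbf R&\mathbf V\\ \mathbf V^*&-\mathbf S^{-1}\end{pmatrix}.$$
Exactness therefore says that $\mathbf B$ has a polynomial inverse. This holds precisely when the Hermitian polynomial $\beta$ is a unit, which also forces $\mathbf S>0$ on $\mathbb T$.

In that case $\mathbf B(Z)$ is invertible at every complex $Z$. Its first $n$ rows then have rank $n$, so $\mathbf P(Z)$ has rank at least $n-c$. ∎

The determinant criterion and its proof apply equally to inputs with several channels.

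### D. How much aliasing is there?

**Lemma 1:** *For the free field, $\mu_b\ge\max\big(2^{D-1},\,b^{\lfloor(D-1)/2\rfloor}\big)$. If $D=2$, then $\mu_b=2$.*

For the first bound, take $z_j=e^{\pm i\pi/b}$ for $j<D$ and solve $P=0$ for $z_D$. The signs affect neither $P$ nor $Z$.

For the second, take $z_{2j-1}=-z_{2j}$ to be an arbitrary $b$th root of unity, for each $j\le(D-1)/2$. These coordinates cancel in $\ell$, and at least one coordinate remains with which to solve $P=0$.

Now let $D=2$. We show that $P$ has at most two zeros with given moduli $|z_1|,|z_2|$, a property familiar from the theory of Harnack curves [2]. Put
$$u_j=z_j+z_j^{-1},\qquad a_j=|z_j|+|z_j|^{-1}\ge2.$$
Then $\operatorname{Re}u_j=a_j\cos\arg z_j$ and $|u_j-2|+|u_j+2|=2a_j$. Since $P=0$ means $u_1+u_2=4+m^2$, we get
$$|u_1-(2+m^2)|+|u_1-(6+m^2)|=2a_2. \tag{8}$$
Write $x=\operatorname{Re}u_1\in[-a_1,a_1]$. For real $s>2$, the quantity
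$$|u_1-s|^2=4x^2/a_1^2-2sx+s^2+a_1^2-4$$
is strictly decreasing in $x$. So equation (8) determines $x$, and hence determines each $z_j$ up to conjugation.

If $u_1$ is not real, the relation $\operatorname{Im}u_2=-\operatorname{Im}u_1$ ties the two choices together. If $u_1$ is real, then one of the $u_j$ exceeds 2, and that $z_j$ is real. Either way there are at most two zeros. ∎

We will also need the following fact. *For $D\ge2$ and complex $a\ne0$, the polynomial $\ell-a$ is irreducible over $\mathbb C$, and its aliases are pairwise coprime.*

Indeed, $z_1(\ell-a)=z_1^2+gz_1+1$, where $g$ has at least three terms. A proper factorization would give $g=u+u^{-1}$ with $u$ a multiple of a monomial, which is impossible. Different aliases have the same monomials and the same nonzero constant term, so they cannot differ by a unit.

## III. Why more than one channel?

### A. What is known about coarse-grained Hamiltonians

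Earlier work has mostly examined particular rules. Subsampling and block averaging generally destroy the Markov property of an image model [3, 4], and for interacting spins the coarse-grained measure may have no reasonable Hamiltonian at all [5]. For free fields, adding tuned noise to the block average gives the "perfect actions" of [6–8]. These can be made nearest-neighbor in one dimension, but have rapidly decaying couplings of unbounded range in higher dimensions.

There are also positive results. Finite-range decompositions [9] split a free field into independent pieces with finite-range correlations, without asking for a local coarse Hamiltonian. Reference [10] gives information-theoretic conditions under which a coarse-graining does not increase the range.

The closest construction that is exact in our sense retains block boundaries, as in [11]. For the free field, keep every site with a coordinate divisible by $b$. The remaining block interiors do not interact and can be integrated out separately. This uses $b^D-(b-1)^D$ channels.

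We know of no earlier bound that covers all local rules, and of no exact planar construction whose channel count is independent of $b$.

### B. A linear no-go theorem

We first show that the image model of [1] cannot keep its form on a lattice under any linear one-channel rule, except trivially. We do not assume a local reconstruction here.

**Theorem 2:** *Let $D\ge2$, and let $P$ be a nonconstant polynomial of the form (1) that is positive on $\mathbb T$. If the output of a linear one-channel coarse-graining has a local Hamiltonian, of any range, then it is white noise.*

Suppose that $S=1/Q$ with $Q$ nonconstant. If $w(z)$ is the filter applied before subsampling, then
$$\frac1{Q(z^b)}=\frac1n\sum_{\zeta^b=1}\frac{(w^*w)(\zeta z)}{P(\zeta z)}+N(z^b).$$
Expand $1/P$ in partial fractions in the single variable $\ell$. Its poles $a$ are nonzero, because $\ell$ takes the value 0 on $\mathbb T$. Collecting terms over $\mathbb C$ gives
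$$\frac1{Q(z^b)}=g_0+\sum_j\frac{g_j}{f_j^{k_j}},\qquad k_j\ge1,\quad f_j\nmid g_j,$$
where the $f_j$ are pairwise coprime aliases of the irreducible polynomials $\ell-a$.

Comparing poles shows that $Q(z^b)$ is a unit times $\prod_jf_j^{k_j}$. No two of the $f_j$ can have a common zero: multiplying the last equation by $Q(z^b)$ would give $1=0$ there.

However, $Q(z^b)$ is invariant under aliasing. So the $f_j$ include some $\ell-a$ together with its alias under $z_1\to e^{2\pi i/b}z_1$. These two have a common zero with $z_1=e^{-i\pi/b}$, a contradiction. ∎

### C. A nonlinear no-go theorem

One might hope that a nonlinear network could cancel the unwanted couplings. For the free field, Appendix A.2 shows that it cannot.

**Theorem 3:** *Let $\phi$ be the free field in $D\ge2$ dimensions, and let $\psi$ be any coarse-graining (5) with $c$ channels. Suppose that $\psi$ has power spectrum $\mathbf Q^{-1}$, where $\mathbf Q$ is a local Hamiltonian of range $\rho$. Then either the covariance of $\psi$ vanishes beyond a finite distance, or*
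$$c\ge\mu_b\qquad\text{and}\qquad c\rho\ge b^{D-1}.$$

The theorem uses only the covariance of $\psi$, which need not be Gaussian.

The second inequality shows where the area law reappears. If we coarse-grain repeatedly while keeping correlations of unbounded range, the channel count and the range cannot both stay bounded.

### D. Two channels suffice in the plane

The bound $c\ge\mu_b$ came from looking at one complex momentum at a time. An exact step must solve a polynomial identity at all complex momenta at once, while keeping the noise spectrum nonnegative at the real ones. Our main result is that in the plane this costs almost nothing extra.

**Theorem 4:** *Let $D=2$, let $P$ be any nonconstant one-channel local Hamiltonian, and let $b\ge2$. There is an exact coarse-graining with $\mu_b+2$ channels. If the aliases of $P$ are pairwise coprime, there is one with $\max(\mu_b,2)$ channels. In both cases, the first channel can be made arbitrarily close in mean square to the block average.*

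The proof is in Appendix A.1. Together with Theorem 1 and Section II D, it gives the following.

**Corollary 1:** *For the planar free field, with any $m>0$ and $b\ge2$, the smallest number of channels in an exact coarse-graining is 2.*

For general $P$, we use a theorem of Beukers and Smyth [12]. Consider a complex Laurent polynomial in two variables whose Newton polygon has area $V$. It has at most $22V$ zeros whose coordinates are roots of unity, unless it has a factor $z_1^iz_2^j-\omega$ with $(i,j)\ne(0,0)$ and $\omega$ a root of unity.

Call $z_1^iz_2^j-a$ a *one-dimensional factor* whenever $(i,j)\neq(0,0)$ and $a$ is a nonzero complex number.

**Corollary 2:** *Let $P$ be as in Theorem 4, with Newton polygon of area $V$. If $P$ has no one-dimensional factor, then for every $b$ there is an exact coarse-graining with at most $22V+2$ channels. Otherwise every exact coarse-graining has at least $b$ channels.*

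In the first case, apply [12] to $\zeta\mapsto P(\zeta z)$ for each $z$, obtaining $\mu_b\le22V$. In the second, at least $b$ pairs of $b$th roots of unity satisfy $\zeta_1^i\zeta_2^j=1$, so $\mu_b\ge b$. ∎

### E. An exactly local hierarchy

We can now combine the two ingredients of [1] without any approximation.

**Corollary 3:** *The planar free field is the end of an infinite Markov chain $\cdots\to\psi_2\to\psi_1\to\phi$, in which $\psi_j$ has lattice spacing $2^j$, two channels and a local Hamiltonian. Each generative step, and each Bayesian inverse step, is a finite convolution plus Gaussian noise with finite-range correlations.*

To see this, let $\mathbf Q_j$ be the Hamiltonian that Corollary 1 provides for $b=2^j$. Given a field with Hamiltonian $\mathbf Q_j$, use the local reconstruction to sample a free field, and then apply the rule for $b=2^{j+1}$.

The composite is a linear coarse-graining with stride 2 and output spectrum $\mathbf Q_{j+1}^{-1}$. By equation (3) and Theorem 1, $\det\mathbf Q_{j+1}$ is a constant times the product of the four aliases of $\det\mathbf Q_j$. The composite therefore has constant $\beta$, and is exact. Applying these steps successively to $\phi$, and reading the resulting Markov chain backwards, proves the claim. ∎

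## IV. Conclusions

We have shown that, for massive Gaussian fields, exact locality under coarse-graining is limited by the aliasing of complex waves. In the plane this is the only obstruction, up to two extra channels. For the planar free field, no one-channel network gives a local quadratic Hamiltonian with nontrivial correlations, while a linear network with two channels and noise does so for every block size. In three or more dimensions, no fixed number of channels is enough for the free field.

Several questions remain open:

- Our rule depends on the Hamiltonian, and we have no upper bound on its window or on the coarse range. For the planar free field with two channels, the range is at least $b/2$. Is $O(b)$ attainable?
- For $D\ge3$, there is a gap between our lower bound $b^{\lfloor(D-1)/2\rfloor}$ and the upper bound $b^D-(b-1)^D$.
- Our construction uses noise, and our theorems do not cover critical or interacting inputs.

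## Appendix A: The channel-counting theorems

### 1. Proof that the channels of Theorem 4 are sufficient

Throughout this part, $D=2$. We first make $\beta$ constant while keeping $\mathbf S>0$ on $\mathbb T$, allowing $\mathbf N$ to be any Hermitian polynomial matrix. We make $\mathbf N$ positive at the end.

The plan is analogous to finding an integer lattice of small rank with a prescribed discriminant form [13]. Step 4 is a Hermitian version of the factorization of polynomial matrices in two variables [14]. Besides standard commutative algebra, we use two published theorems.

- **Witt [15].** Let $L_0$ be a finitely generated field of transcendence degree 1 over $\mathbb R$. A nondegenerate quadratic form in three variables over $L_0$ has a nontrivial zero if it is indefinite in every ordering of $L_0$. The condition is vacuous if there are no orderings.
- **Swan [16].** Finitely generated projective $\mathcal A$-modules are free.

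Let $\mathcal C$ be the ring of continuous functions $g$ on $\mathbb T$ with $g(\bar Z)=\overline{g(Z)}$. By Fejér's theorem, $\mathcal A$ is uniformly dense in $\mathcal C$.

**Lemma 2:** *Let $f\in\mathcal A$ be irreducible, with $(f^*)=(f)$ and with no zero on $\mathbb T$. Let $L$ be the fraction field of $\mathcal A/(f)$. Then $*$ acts nontrivially on $L$, and every nonzero $\theta=\theta^*\in L$ equals $y^*y$ for some $y\in L$.*

A trivial action would give $Z_1^2=Z_2^2=1$ in $L$, which is impossible in transcendence degree 1. So $L=L_0(\sqrt d)$, where $L_0$ is the fixed field.

Suppose that $d<0$ in some ordering of $L_0$, with real closure $K$. Then $L$ embeds in $K(i)$, with $*$ acting as conjugation. Since $Z_j^*Z_j=1$, the polynomial $f$ has a zero on the unit torus over $K$. By Tarski's transfer principle it has one on $\mathbb T$, a contradiction.

Hence $d>0$ in every ordering, and $x_1^2-dx_2^2-\theta x_3^2$ has a nontrivial zero by Witt's theorem. We have $x_3\neq0$ because $d$ is not a square, so we can take $y=(x_1+x_2\sqrt d)/x_3$. ∎

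**Step 1: Lowering the corank.** Start from $\mathbf B_0=\mathbf P$ and add channels one at a time:
$$\mathbf B_{k+1}=\begin{pmatrix}\mathbf B_k&\mathbf x\\ \mathbf x^*&-h\end{pmatrix},\qquad \beta_{k+1}=\beta_k\,\big(h+\mathbf x^*\mathbf B_k^{-1}\mathbf x\big). \tag{A1}$$
Here $h=h^*$ and $\beta_k=(-1)^k\det\mathbf B_k$. The ratios $\beta_k/\Delta$ are the leading minors of $\mathbf S$, so $\mathbf S>0$ on $\mathbb T$ if all $\beta_k>0$ there.

In this step $\mathbf x$ is a constant real vector and $h$ is a constant large enough to keep $\beta_{k+1}>0$ on $\mathbb T$. At any point $Z$, the corank rises by at most one. It falls by one if $\mathbf x$ lies in neither the column space nor the row space of $\mathbf B_k(Z)$.

Let $X$ be the complex curve $\Delta=0$, and let $c$ be the channel count claimed in the theorem. We maintain the following property.

> $(\mathrm I_k)$: The corank of $\mathbf B_k$ is at most $c-k$ everywhere on $X$, and at most $\max(c-k-2,0)$ outside a finite subset of $X$.

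If $c=\mu_b+2$, then $(\mathrm I_0)$ holds.

If the aliases are pairwise coprime and $c=\max(\mu_b,2)$, then $\mathbf P$ has corank 1 at all but finitely many points of $X$. Take the first $\mathbf x$ to be a coordinate vector. At every point of $X$, the matrix $\mathbf P(Z)$ has left and right null vectors that are plane waves, with no zero entries. So the corank falls everywhere on $X$, and $(\mathrm I_1)$ holds.

Now assume $(\mathrm I_k)$ with $k\le c-2$. Mark the finitely many points of $X$ that violate the second bound, and one further point on each irreducible component of $X$. Choose $\mathbf x$ outside finitely many proper subspaces, so that the corank falls at every marked point where it is positive. Avoid finitely many values of $h$, so that it stays zero at the other marked points.

By semicontinuity of rank, the second bound of $(\mathrm I_{k+1})$ then holds outside a finite set. The first bound holds at the old exceptional points because the corank fell there. It holds elsewhere because $\max(c-k-2,0)+1\le c-k-1$.

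We stop at $k=c-1$, and put
$$\alpha=\beta_{c-1},\qquad \mathbf C=\alpha\,\mathbf B_{c-1}^{-1}.$$
Then $\alpha>0$ on $\mathbb T$, and $\alpha$ and $\Delta$ have finitely many common zeros. The Hermitian polynomial matrix $\mathbf C$ is the adjugate up to sign. It is nonzero at each common zero, since the corank there is 1.

**Step 2: Choosing the last filter.** Let $\mathcal M$ be the finite set of maximal ideals of $\mathcal A$ that contain $\alpha$ and $\Delta$. Each corresponds to a set $\{Z,\bar Z\}$. None is fixed by $*$, since $Z^{-1}\in\{Z,\bar Z\}$ would put $Z$ on $\mathbb T$. So $\mathcal M$ splits into two halves $\mathcal M_\pm$ that $*$ exchanges.

The ring $\mathcal A/(\alpha,\Delta^k)$ is a product of local rings indexed by $\mathcal M$. Let $e_k\in\mathcal A$ represent the idempotent that is 1 on $\mathcal M_+$ and 0 on $\mathcal M_-$. Then $e_k^*$ represents the complementary idempotent.

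In each local factor of $\mathcal A/(\alpha,\Delta)$, some entry of $\mathbf C$ is a unit. Hence there are polynomial vectors $\mathbf u,\mathbf v$ with $\mathbf u^*\mathbf C\mathbf v\equiv1$ modulo $(\alpha,\Delta)$. Setting $\mathbf x=e_1\mathbf v+e_1^*\mathbf u$, we obtain
$$\theta=\mathbf x^*\mathbf C\mathbf x\equiv e_1+e_1^*\equiv1\pmod{(\alpha,\Delta)}.$$

**Step 3: Making $\beta$ a squared modulus.** We claim that there are $t,\nu\in\mathcal A$ with
$$t^*t\,\theta\equiv\nu^*\nu\pmod\alpha,\qquad \nu\equiv1\pmod{(\alpha,\Delta)}. \tag{A2}$$
If $\mathcal M$ is empty, take $t=\nu=0$.

Otherwise let $R$ be the ring obtained from $\mathcal A/(\alpha)$ by inverting all elements that lie in no ideal of $\mathcal M$. It has dimension 1, and $\Delta$ is a non-zero-divisor lying in all its maximal ideals. Thus $R[1/\Delta]$ is Artinian. Modulo nilpotents, it is a product of fraction fields of rings $\mathcal A/(f)$ with $f\mid\alpha$.

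We first solve $y^*y=\theta$ in $R[1/\Delta]$. On a field preserved by $*$, use Lemma 2. On a pair of fields exchanged by $*$, use $y=(\theta,1)$. Any lift of this solution satisfies $\theta=y^*y(1+\xi)$, with $\xi$ Hermitian and nilpotent. Multiplying $y$ by the finite binomial series for $(1+\xi)^{1/2}$ gives an exact solution.

Next we move the solution into $R$. Choose $k$ with $\Delta^{k-1}y^{\pm1}\in R$, write $e=e_k$, and put
$$s=e+y^*e^*,\qquad y'=y\,\frac{s}{s^*}=\frac{ye+\theta e^*}{ye+e^*}.$$

- At $\mathfrak m\in\mathcal M_-$, we have $ye\in\Delta R_{\mathfrak m}$, while $e^*$ and $\theta$ are units. So the numerator and denominator are units of $R_{\mathfrak m}$.
- At $\mathfrak m\in\mathcal M_+$, we have $e^*/y\in\Delta R_{\mathfrak m}$, while $e$ is a unit. So both become units of $R_{\mathfrak m}$ after division by $y$.

Hence $y'$ is a well-defined unit of $R$, and $y'^*y'=\theta$.

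Write $y'=\nu/t$, where $\nu$ and $t$ lie in no ideal of $\mathcal M$. After multiplying both by a suitable element of the same kind, the first congruence of (A2) holds. Multiplying both by an inverse of $\nu$ modulo $(\alpha,\Delta)$ then gives the second.

We may change $\nu$ by any multiple of $\alpha$, so we can arrange that $\nu\equiv1\pmod\Delta$. We then add $\alpha\Delta g$, where $g\in\mathcal A$ approximates $(1-\nu)/(\alpha\Delta)$ on $\mathbb T$. This ensures that $\nu$ has no zero on $\mathbb T$.

Finally, add the last channel with column $t\mathbf x$ and with $h=(\nu^*\nu-t^*t\theta)/\alpha$. By equation (A1), we have reached the following situation:
$$\Delta\det\mathbf S=\nu^*\nu,\qquad \mathbf S>0\text{ on }\mathbb T,\qquad \nu\text{ is a unit modulo }\Delta. \tag{A3}$$

**Step 4: Removing $\nu$.** Let $f$ be an irreducible factor of $\nu$. It has no zero on $\mathbb T$, and neither $f$ nor $f^*$ divides $\Delta$. We show how to replace $\nu$ by $\nu/f$ in (A3), keeping the form (6) and the number of channels.

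We first find $\mathbf v\in\mathcal A^c$, not divisible by $f$, such that
$$f\mid\mathbf S\mathbf v\quad\text{and}\quad f^*f\mid\mathbf v^*\mathbf S\mathbf v\qquad\text{in }\mathcal A[1/\Delta]. \tag{A4}$$
If $(f^*)\ne(f)$, take a null vector of $\mathbf S$ modulo $f$. Then $\mathbf v^*\mathbf S\mathbf v$ is divisible by $f$, and also by $f^*$ because it is Hermitian.

If $(f^*)=(f)$, we diagonalize the Hermitian form $\mathbf S$ over the discrete valuation ring $\mathcal A_{(f)}$, always pivoting on a diagonal entry of minimal valuation. If the minimum is attained only off the diagonal, at $S_{ij}$, we first replace the basis vector $\mathbf e_i$ by $\mathbf e_i+a\mathbf e_j$. Here $a$ is chosen so that $aS_{ij}+(aS_{ij})^*$ has the same valuation as $S_{ij}$. If $a=1$ fails, then any $a\not\equiv a^*\pmod f$ works, and Lemma 2 provides one.

The valuations of the resulting diagonal entries $d_i$ sum to at least 2. If some $d_i$ has valuation at least 2, take $\mathbf v=\mathbf e_i$. Otherwise two of them, say $d_1$ and $d_2$, have valuation 1. Lemma 2 gives $y$ with $y^*y\equiv-d_1/d_2\pmod f$, and we take $\mathbf v=\mathbf e_1+y\mathbf e_2$. Returning to the original basis and clearing denominators prime to $f$ yields (A4).

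Let $\mathcal K$ be the module of polynomial rows $\mathbf g$ with $f\mid\mathbf g\mathbf v$. The quotient $\mathcal A^c/\mathcal K$ is a nonzero ideal of the one-dimensional domain $\mathcal A/(f)$, so it has depth 1 at every maximal ideal containing $f$. Since $\mathcal A$ is regular of dimension 2, the Auslander–Buchsbaum formula shows that $\mathcal K$ is projective. By Swan's theorem it is free.

Let the rows of the $c\times c$ matrix $\mathbf G$ be a basis of $\mathcal K$. The quotient has length 1 at $(f)$ and length 0 at all other primes of height 1, so we may normalize $\det\mathbf G=f$. For the same reason, the inclusion
$$\mathcal A^c+\mathcal A\,\mathbf v/f\ \subseteq\ \mathbf G^{-1}\mathcal A^c$$
is an equality at every prime of height 1. Hence some polynomial prime to $f^*f$ multiplies the larger module into the smaller one.

By (A4), the form $\mathbf S$ takes values in $\mathcal A[1/\Delta]$ on the smaller module. Therefore
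$$\mathbf S'=(\mathbf G^{-1})^*\,\mathbf S\,\mathbf G^{-1}$$
has no pole along $f$ or $f^*$, and its entries lie in $\mathcal A[1/\Delta]$.

Choose $g$ with $fg\equiv1\pmod\Delta$, and put $\mathbf W'=fg\,\mathbf W\mathbf G^{-1}$, which is polynomial. Then
$$\mathbf N'=\mathbf S'-\mathbf W'^*\mathbf P^{-1}\mathbf W'=(\mathbf G^{-1})^*\Big[\mathbf N+\big(1-(fg)^*fg\big)\mathbf W^*\mathbf P^{-1}\mathbf W\Big]\mathbf G^{-1}.$$
The first expression has poles only along $\Delta$. The bracket is polynomial, so the second expression has poles only along $f^*f$. Hence $\mathbf N'$ is polynomial, and $\mathbf S'$ satisfies (A3) with $\nu/f$ in place of $\nu$.

After finitely many repetitions $\nu$ is a unit, and $\beta=\nu^*\nu$ is a positive constant.

**Step 5: Making the noise positive.** Let $\mathbf w$ be the block-averaging filter, let $s=\mathbf w^*\mathbf P^{-1}\mathbf w$, and fix $\epsilon>0$. Since $c\ge2$, we can form the matrix
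$$\mathbf S_0=\operatorname{diag}\Big(s+\epsilon,\ \frac{\det\mathbf S}{s+\epsilon},\ 1,\dots,1\Big),$$
which has the same determinant as $\mathbf S$.

Over $\mathcal C$, a unitriangular change of basis diagonalizes $\mathbf S$, and a positive diagonal change of basis with determinant 1 then takes it to $\mathbf S_0$. Both changes of basis are products of elementary matrices over $\mathcal C$, the second by Whitehead's lemma. Approximate the off-diagonal entry of each elementary matrix by a polynomial. This gives a polynomial matrix $\mathbf E$ with $\det\mathbf E=1$ for which $\mathbf E^*\mathbf S\mathbf E$ is as close to $\mathbf S_0$ on $\mathbb T$ as we wish.

Next choose a polynomial matrix $\mathbf Y$ such that $\mathbf W'=\mathbf W\mathbf E+\Delta\mathbf Y$ is close to $(\mathbf w,0,\dots,0)$ on $\mathbb T$. Since $\Delta\mathbf P^{-1}$ is polynomial, so is
$$\mathbf N'=\mathbf E^*\mathbf S\mathbf E-\mathbf W'^*\mathbf P^{-1}\mathbf W'.$$
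On $\mathbb T$ this matrix is close to $\operatorname{diag}\big(\epsilon,\ \det\mathbf S/(s+\epsilon),\ 1,\dots,1\big)$. It is therefore positive definite once the approximations are good enough.

The pair $(\mathbf W',\mathbf N')$ is thus a linear coarse-graining with constant nonzero $\beta$, and it is exact by Theorem 1. For good enough approximations, its first channel differs from the block average by less than $2\epsilon$ in mean square. ∎

### 2. Proof that $\mu_b$ channels are necessary for nonlinear rules

We now prove Theorem 3. The idea is that of the Källén–Lehmann representation. Nonlinear terms produce a continuum of decay rates, whereas a local quadratic Hamiltonian allows only finitely many at each transverse momentum.

Subtract the mean of $\psi$, and expand $\bar\psi(r)=\mathbb E[\psi(r)\mid\phi]$ in Hermite polynomials of $\phi$. Each order depends only on the window $br+\Lambda$. Separating the first order gives
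$$\psi=\mathbf W^*\phi+\psi',$$
where $\mathbf W$ is polynomial and $\psi'$ is uncorrelated with $\phi$. We claim that $\psi'$ has finite-range covariance. At large separations the noise values are independent, so there $\psi$ and $\bar\psi$ have the same covariance.

Treat the first coordinate as time. At transverse momentum $q\in(\mathbb R/2\pi\mathbb Z)^{D-1}$, the covariance of $\phi$ at time separation $t$ is proportional to $\lambda(q)^{|t|}$, where
$$\lambda+\lambda^{-1}=2+m^2+\sum_j(2-2\cos q_j),\qquad 0<\lambda<1.$$
The time slices of $\phi$ therefore form a reversible Markov chain.

We use the standard Fock representation of square-integrable functions of one slice [17]. Their $k$th Hermite order consists of symmetric square-integrable functions of $k$ momenta $q^1,\dots,q^k$. On this order, the transition operator $T$ multiplies by $\prod_i\lambda(q^i)$, and the transverse translation $U_x$ multiplies by $e^{ix\cdot\sum_iq^i}$. Conditioning on a slice preserves the order.

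Let $\Lambda$ lie between times $-bL$ and $bL$, and fix two channels $a,a'$. Let $u$ be the conditional expectation of $\bar\psi_a(0)$ given slice $bL$. Let $v$ be that of $\bar\psi_{a'}(0)$ given slice $-bL$. For large $t$, the Markov property gives
$$\mathbb E[\psi_a(0)\psi_{a'}(t,x)]=\langle u,\,T^{b(t-2L)}U_{bx}v\rangle=\int Z_1^{\,t-2L}Z_\perp^{\,x}\,d\sigma(Z). \tag{A5}$$
Here $\sigma=\sum_{k\ge1}\sigma_k$ is a complex measure on $\{0<Z_1<1,\ |Z_2|=\dots=|Z_D|=1\}$. The measure $\sigma_k$ is the image of an absolutely continuous measure under
$$\Phi_k(q^1,\dots,q^k)=\Big(\prod_i\lambda(q^i)^b,\ e^{ib\sum_iq^i}\Big).$$
By Cauchy–Schwarz, the total variations of the $\sigma_k$ sum to at most $\|u\|\|v\|$. The term $\sigma_1$ gives the covariance of $\mathbf W^*\phi$, and it is concentrated on $\{\Delta=0\}$.

For $k\ge2$, the map $\Phi_k$ is a submersion wherever $\nabla\ln\lambda(q^1)\ne\nabla\ln\lambda(q^2)$. Such points exist because $D\ge2$ and $\ln\lambda$ is periodic and nonconstant. So the image of $\Phi_k$ has interior points.

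It follows that for any nonzero polynomial $g$, the real-analytic function $g\circ\Phi_k$ is not identically zero, and so vanishes only on a null set. Hence
$$|\sigma_k|(\{g=0\})=0\qquad\text{for all }k\ge2. \tag{A6}$$

Now put $\delta=\det\mathbf Q$. Since $\delta\mathbf Q^{-1}$ is polynomial, convolution with $\delta$ annihilates (A5) for all large $t$ and all $x$. For large $t_1$, the finite measure $Z_1^{t_1}\delta\,\sigma$ therefore annihilates every monomial $Z_1^tZ_\perp^x$ with $t\ge0$. It vanishes by the Stone–Weierstrass theorem, so $\sigma$ is concentrated on $\{\delta=0\}$.

Thus $\sum_{k\ge2}\sigma_k=\sigma-\sigma_1$ is concentrated on $\{\delta\Delta=0\}$, and it is zero by (A6). The covariance of $\psi'$ therefore vanishes for all large $t$, whatever the value of $x$. Repeating the argument in both directions along every axis proves the claim.

We have shown that
$$\mathbf Q^{-1}=\mathbf W^*\mathbf P^{-1}\mathbf W+\mathbf N,$$
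where the power spectrum $\mathbf N\ge0$ of $\psi'$ is polynomial. This is the spectrum of a linear coarse-graining, and equation (7) gives $\Delta=\beta\delta$ in $\mathcal A$.

The polynomial $\Delta$ is irreducible. Indeed, by Section II D it is a product of pairwise coprime irreducible aliases. Any non-unit factor, viewed as a polynomial in $z$, is divisible by one alias and invariant under aliasing, so it is divisible by all of them.

Consequently either $\delta$ or $\beta$ is constant. If $\delta$ is constant, then $\mathbf Q^{-1}$ is polynomial, and the covariance of $\psi$ has finite range.

If $\beta$ is constant, Theorem 1 gives $c\ge\mu_b$. Moreover, $\delta$ is then proportional to $\Delta$, whose highest power of $Z_1$ is $b^{D-1}$ by equation (3). The highest power of $Z_1$ in $\det\mathbf Q$ is at most $c\rho$, so $c\rho\ge b^{D-1}$. ∎
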